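\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{Simultaneous inference for additive quantile regression\\
and the limits of the oracle property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
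\maketitle

\begin{abstract}
This paper studies how narrow a confidence band for one additive component can be when the errors are centered at a conditional quantile and their law depends on the covariates.
The joint design density is bounded above and below, and the components are H\"older of known orders $\beta_k\ge1$.
The conditional error density is bounded, bounded below near zero, and H\"older of order $\gamma\in[0,1]$.
Let $r_k=n^{-\beta_k/(2\beta_k+1)}$ be the oracle rates, and suppose that $s^2=\sum_k r_k^2$ decays polynomially.
We prove that the minimax width for the $j$th component is $r_j+s^{1+\gamma}$, up to logarithmic factors, provided that the number $d$ of components is bounded or $\gamma\ge1/2$.
The second term cannot be removed even if the design is known to be uniform.
Thus, for fixed $d$ and $\gamma=0$, every component is as hard to estimate as the roughest one.
For Lipschitz error densities and $\beta_k=2$, the oracle rate is attainable only up to $d=n^{2/5}$, apart from logarithms.
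When the second term is negligible and two marginal functions are Lipschitz, we construct asymptotically exact bands with the oracle Gumbel calibration.
\end{abstract}

\noindent\textbf{Keywords:} Simultaneous confidence band, additive models, quantile regression, oracle property, minimax lower bound

\section{Introduction}\label{sec:intro}

Additive models describe a multivariate regression through several univariate functions, and thereby retain univariate rates of convergence \citep{stone}.
Much of their theory is organized around the oracle property, which says that one component can be estimated as well as if the others were known.
For the conditional mean this property is well understood \citep{mln,hkm}.
Under suitable conditions it persists when the other components are much rougher or grow in number \citep{wahl,gmw}; see \citet{jmr} and \citet{fgl} for recent work on growing dimension.
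\citet{kc} carry the oracle comparison over to simultaneous inference.
They derive a Gumbel limit for bias-corrected smooth backfitting with a fixed number of components.
Their errors may be heteroscedastic, but must have conditional mean zero and more than four moments.

When the errors have heavy tails, or a shape that changes with the covariates, it is natural to center them at a conditional quantile instead.
With one covariate this costs nothing in rate, and confidence bands are available \citep{chaudhuri,dj,hs}.
For additive quantile models, \citet{hl} and \citet{lmp} obtain the oracle property with a fixed number of components and smooth conditional error densities.
Related results cover quantile regression with many regressors or fixed effects \citep{heshao,bccf,ggv}.
These results concern particular estimators, and their conditions make a nonlinear remainder in the nuisance error negligible.
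In other semiparametric problems such a remainder can be reduced by a better estimator \citep{robins}.
We know of no earlier result that decides whether this is possible for an additive quantile component.

In this paper we show that, apart from logarithms, it is not.
Suppose that the joint design density is bounded above and below, and that the $k$th component is H\"older of known order $\beta_k\ge1$.
Suppose also that the conditional error density is bounded, bounded below near zero, and H\"older of order $\gamma\in[0,1]$ in the error variable.
Put
\begin{equation}\label{eq:rates}
r_k:=n^{-\beta_k/(2\beta_k+1)},\qquad s^2:=\sum_{k=1}^d r_k^2,\qquad R_j:=r_j+s^{1+\gamma},
\end{equation}
and let $s$ decay polynomially in $n$.
Here $r_j$ is the oracle rate and $s$ is the rate for the whole regression function.
We construct confidence bands of width $R_j$, up to a power of $\log n$, for all components at once.
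If $d$ is bounded or $\gamma\ge1/2$, we prove that no band or estimator improves on $R_j$ by more than a power of $\log n$.

Specifically, the result has three consequences, each up to logarithms.
First, if $d$ is fixed and the error density is only bounded above and below ($\gamma=0$), every component has the minimax rate of the roughest one.
The oracle attains $r_j$ under the same assumptions.
Second, for Lipschitz error densities and $\beta_k=2$, the oracle rate $n^{-2/5}$ is attainable if and only if $d\le n^{2/5}$, although the whole function can be estimated consistently up to $d=n^{4/5}$.
Third, for Lipschitz error densities, the familiar requirement that the nuisance be estimable at rate $n^{-1/4}$ is necessary for root-$n$ estimation of a linear component.
On the positive side, when $s^{1+\gamma}$ is logarithmically smaller than $r_j$ and two marginal functions are Lipschitz, we obtain a Gumbel limit of the type in \citet{kc}, with the oracle variance and without moment conditions.

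The obstruction has a simple description.
Uncertainty about the other components blurs the errors at scale $s$.
Centered blurring preserves a mean, but it can move a quantile by $s^{1+\gamma}$, and the lower bounds show that the blurring cannot be undone.
Its effect on regression residuals was studied by \citet{mammen96}.
Rates of the same form as $R_j$ are known for the least favorable functional of a given smoothness in Gaussian shift models \citep{nemirovski,kz}.
Second-order remainders are also known to be unavoidable when no structure is imposed on the nuisance \citep{bkw}.
In our problem the functional is prescribed and the nuisance lies in a H\"older ball.
One of our lower bounds uses moment matching, as in \citet{lns}.
Its new ingredient is a coding device, based on a Sidon set in the style of \citet{et}, that keeps the conditional quantile exactly additive and smooth.
The other uses a high-frequency perturbation, as in deconvolution \citep{ch}, hidden by the posterior uncertainty of many components.

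Section~\ref{sec:methods} introduces the model and the estimator and gives the upper bound.
Section~\ref{sec:inference} contains the Gumbel limit and the lower bounds.
Section~\ref{sec:conclusion} states what remains open.
All proofs are in the Supplementary Material.

\section{Bias reduction for additive quantile regression}\label{sec:methods}

\subsection{The model}

Fix $\tau\in(0,1)$.
We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X=(X_1,\dots,X_d)$ takes values in $[0,1]^d$ and
\begin{equation}\label{eq:model}
Y=m(X)+\varepsilon,\qquad m(x)=m_0+\sum_{k=1}^d m_k(x_k),\qquad \Prob(\varepsilon\le0\mid X)=\tau .
\end{equation}
We write $X_{ik}$ for the $k$th covariate of the $i$th observation.
Every additive function is written as $g=g_0+\sum_k g_k$ with $\int_0^1g_k=0$, which identifies its components.
The norm $\|\cdot\|_2$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure, and $\ell:=\log n$.

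Fix $L\ge2$, $\bar\beta\ge1$, $\gamma\in[0,1]$ and $c_0>0$.
The number $d$ and the orders $\beta_1,\dots,\beta_d\in[1,\bar\beta]$ may depend on $n$.
Let $\cH(\beta)$ consist of the functions on $[0,1]$ with integral zero whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, the last one being H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.
We make the following assumptions.

\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item The vector $X$ has a density $p$ with $L^{-1}\le p\le L$ on $[0,1]^d$.
\item Given $X=x$, the error has a density $f(\cdot\mid x)\le L$. It satisfies $f(t\mid x)\ge L^{-1}$ for $|t|\le L^{-1}$, and $|f(t\mid x)-f(t'\mid x)|\le L|t-t'|^\gamma$ for all $t\ne t'$.
\item We have $|m_0|\le L$ and $m_k\in\cH(\beta_k)$ for $1\le k\le d$.
\item The quantity $s$ in \eqref{eq:rates} satisfies $s\le n^{-c_0}$.
\end{enumerate}

Let $\cP_n$ be the set of all laws that satisfy \eqref{eq:model} and (A1)--(A3).
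No smoothness in $x$ is required of $p$ or $f$, and the errors need not have any moment.
For $\gamma=0$ the last condition in (A2) is automatic.
Note that the bounds in (A1) are not allowed to deteriorate with $d$.

\subsection{Linearized backfitting}\label{subsec:estimator}

Let $T:=\lceil\ell^2\rceil$.
Set aside $T+3$ disjoint batches of $n_0:=\lfloor n/\ell^4\rfloor$ observations, and let $\Prob_t$ denote the average over batch $t$.
The remaining $n_1=n\{1-O(\ell^{-2})\}$ observations are used in Section~\ref{subsec:gumbel}.
Let $\cS(J)$ be the space of piecewise polynomials of degree less than $\lceil\bar\beta\rceil$ on $J$ equal cells of $[0,1]$, and put
\[
J_k:=\lceil nr_k^2\rceil,\qquad J_k':=\lceil nr_k^2/(s\ell^{12})\rceil .
\]

\emph{Step 1: a global fit.}
Let $\cN_0$ be a minimal $s$-net of $[-L,L]$, and let $\cN_k\subset\cH(\beta_k)$ be a minimal $r_k$-net in the supremum norm.
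With $\rho_\tau(y):=y\{\tau-\bbI(y\le0)\}$, let $\check m$ minimize $\Prob_1\rho_\tau(Y-g(X))$ over the additive $g$ with $g_k\in\cN_k$ for $0\le k\le d$.

\emph{Step 2: local sign checks.}
This step follows the sign-test idea of \citet{dj}.
Let $Y^{(k)}:=Y-\check m(X)+\check m_k(X_k)$, and divide the range of $X_k$ into $J_k$ equal cells.
Accept $g\in\cN_k$ if, in each cell, the proportion of observations of batch 2 with $Y^{(k)}\le g(X_k)$ is within $\ell^3s$ of $\tau$.
Let $\bar m_k$ be an accepted function closest to $\check m_k$ in $\|\cdot\|_2$, or $\check m_k$ if none is accepted.
The pilot estimator is $\bar m:=\check m_0+\sum_k\bar m_k$.

\emph{Step 3: linearized backfitting.}
Let $[y]$ denote $y$ truncated to $[-\sqrt s,\sqrt s]$, and define the working residual
\[
U(g):=\tau-\bbI\{Y\le\bar m(X)\}+W\cdot[\bar m(X)-g(X)],\qquad
W:=\frac{\bbI\{|Y-\bar m(X)|\le s\}}{2s}.
\]
Let $V$ be the space of additive functions with $g_k\in\cS(J_k')$ for all $k\ge1$, and let $\Pi$ be the orthogonal projection onto $V$.
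Starting from $g^{[0]}:=\Pi\bar m$, put
\begin{equation}\label{eq:iteration}
g^{[t+1]}:=g^{[t]}+L^{-2}\sum_{\phi}\Prob_{t+4}\{\phi(X)U(g^{[t]})\}\,\phi,\qquad 0\le t<T,
\end{equation}
where $\phi$ runs over an orthonormal basis of $V$.
Thus each component is updated by a univariate smooth of the working residuals.
Write $\hat g:=g^{[T]}$.

\emph{Step 4: resmoothing.}
As in \citet{hkm}, the undersmoothed fit is smoothed once more.
We let $\hat m_j$ be the orthogonal projection of $\hat g_j$ onto $\cS(J_j)$.

The linearization point $\bar m$ stays fixed throughout \eqref{eq:iteration}.
Hence the nonlinear remainder is governed by the pilot error, and not by the larger error of the undersmoothed iterates.
The fresh batches avoid the bias that would come from inverting an estimated Hessian.

\subsection{Asymptotic properties of the estimator}

\begin{theorem}\label{thm:upper}
Assume (A4). Then
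\[
\inf_{P\in\cP_n}P\Big(\sup_{x\in[0,1]}|\hat m_j(x)-m_j(x)|\le \ell^3r_j+\ell^{14}s^{1+\gamma}\ \text{ for all }1\le j\le d\Big)\longrightarrow1 .
\]
\end{theorem}

The estimator does not use $\gamma$.
Given $\gamma$, Theorem~\ref{thm:upper} yields bands that cover all components simultaneously.
Taking $d=1$ shows that the oracle attains $r_j$ up to logarithms for every $\gamma$, including $\gamma=0$.

\begin{remark}\label{rem:mean}
For mean regression under the uniform design there is no term like $s^{1+\gamma}$.
If an independent pilot estimate of the other components is subtracted from $Y$, the conditional mean given $X_j$ is exactly $m_j$ plus a constant.
The pilot error only adds its squared $L_2$ norm to the variance, which is harmless whenever the pilot is consistent.
\end{remark}

\section{Simultaneous inference}\label{sec:inference}

Throughout this section, $I\subset(0,1)$ is a fixed closed interval of positive length.

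\subsection{Uniform distributional approximation}\label{subsec:gumbel}

We first treat the case in which $r_j$ is the larger term of $R_j$, under three further assumptions.

\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item The marginal density $p_j$ and the function $q_j(x_j):=\int f(0\mid x)p(x)\dd x_{-j}$ are Lipschitz with constant $L$.
\item We have $s^{1+\gamma}\le\ell^{-14}r_j$.
\item The kernel $K$ is twice continuously differentiable, is supported on $[-1,1]$ and has integral one. Its moments of orders $1,\dots,\lceil\bar\beta\rceil-1$ vanish.
\end{enumerate}

Since $s\ge r_j$, condition (B2) forces $\gamma>0$.
Let $h:=\ell^{-1}n^{-1/(2\beta_j+1)}$ and $K_h:=h^{-1}K(\cdot/h)$.
Estimate $p_j$ and $q_j$ by $\hat p_j(x):=\Prob_3K_h(x-X_j)$ and $\hat q_j(x):=\Prob_3\{K_h(x-X_j)W\}$.
With $\Prob_*$ the average over the $n_1$ reserved observations, define
\[
\tilde m_j(x):=\int K_h(x-u)\hat g_j(u)\dd u+\frac{\Prob_*\{K_h(x-X_j)U(\hat g)\}}{\hat q_j(x)},\qquad x\in I.
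\]
Put $\nu_0:=\int K^2$ and $\lambda_K:=\nu_0^{-1}\int(K')^2$, and let
\[
A_n:=\{2\log(|I|/h)\}^{1/2},\qquad B_n:=A_n+\frac{\log\{\lambda_K/(4\pi^2)\}}{2A_n},\qquad
\hat\sigma_j^2(x):=\frac{\tau(1-\tau)\nu_0\hat p_j(x)}{nh\,\hat q_j(x)^2}.
\]

\begin{theorem}\label{thm:gumbel}
Assume (A4), (B2) and (B3).
Uniformly over the laws in $\cP_n$ that satisfy (B1),
\begin{equation}\label{eq:oracle}
\sup_{x\in I}\Big|\tilde m_j(x)-m_j(x)-\frac{\Prob_*\big(K_h(x-X_j)\{\tau-\bbI(\varepsilon\le0)\}\big)}{q_j(x)}\Big|=o_p\big((nh\ell)^{-1/2}\big),
\end{equation}
and, for every $u\in\bbR$,
\[
\Prob\Big(A_n\Big\{\sup_{x\in I}\frac{|\tilde m_j(x)-m_j(x)|}{\hat\sigma_j(x)}-B_n\Big\}\le u\Big)\longrightarrow\exp(-2e^{-u}).
\]
\end{theorem}

The linear term in \eqref{eq:oracle} is the usual leading term of a univariate kernel quantile estimator that knows the other components.
With $C_\alpha:=-\log\{-\tfrac12\log(1-\alpha)\}$, the band
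\begin{equation}\label{eq:band}
\tilde m_j(x)\pm\hat\sigma_j(x)\,(B_n+C_\alpha/A_n),\qquad x\in I,
\end{equation}
has asymptotic coverage $1-\alpha$ and width of order $\ell r_j$.

\subsection{Uniform testing and lower bounds}\label{subsec:lower}

Under the conditions of Theorem~\ref{thm:gumbel}, the band \eqref{eq:band} gives a test of $H_0:m_j=0$ that detects deviations on $I$ of larger order than $\ell r_j$.
The next theorem, which is our main result, shows that no test detects deviations much smaller than the nuisance term.
Let
\[
s_{-j}^2:=\sum_{k\ne j}r_k^2,\qquad \psi(x):=2x-1,\qquad \cP_n(g):=\{P\in\cP_n:\ p\equiv1,\ m_j=g\}.
\]

\begin{theorem}\label{thm:lower}
Assume (A4) and $d\ge2$, and let $L\ge L_0$, where $L_0$ depends only on $\tau$.
Suppose that $\gamma\ge1/2$ or $d\le\ell^2$.
Then there are a constant $C$ and numbers $\delta_n\ge\ell^{-C}s_{-j}^{1+\gamma}$ such that
\[
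\inf_{\Psi}\Big\{\sup_{P\in\cP_n(0)}\E_P\Psi+\sup_{P\in\cP_n(\delta_n\psi)}\E_P(1-\Psi)\Big\}\longrightarrow1,
\]
where the infimum is over all tests based on the $n$ observations.
\end{theorem}

The design in Theorem~\ref{thm:lower} is known, the covariates are independent, and the alternative is a known linear function.
Together with the classical univariate bound, the theorem shows that Theorem~\ref{thm:upper} is optimal up to logarithms.

\begin{corollary}\label{cor:minimax}
Under the conditions of Theorem~\ref{thm:lower}, there is a constant $C$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every estimator $m_j^\dagger$ satisfies $\sup_{P\in\cP_n}P(\sup_I|m_j^\dagger-m_j|\ge\ell^{-C}R_j)\ge1/2-o(1)$.
\item Suppose that a band covers $m_j$ on $I$ with probability at least $1-\alpha-o(1)$, uniformly over $\cP_n$. Then, under some $P\in\cP_n(0)$, its maximal width on $I$ is at least $\ell^{-C}R_j$ with probability at least $1-2\alpha-o(1)$.
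\end{enumerate}
\end{corollary}

We say that the $j$th component has the oracle rate if, for $\alpha<1/2$, some band as in (ii) has width at most $r_j$ times a power of $\ell$.
Comparing the two terms of $R_j$ gives the following criteria.

\begin{corollary}\label{cor:threshold}
Let $L\ge L_0$.
\begin{enumerate}[label=(\roman*)]
\item Let $d\ge2$ and $\beta_1,\dots,\beta_d\ge1$ be fixed, let $\beta_*:=\min_k\beta_k$, and let $\gamma\in[0,1]$. The $j$th component has the oracle rate if and only if
\[
\gamma\ge\frac{\beta_j-\beta_*}{\beta_*(2\beta_j+1)} .
\]
For $\gamma=0$, the minimax rate of every component is $n^{-\beta_*/(2\beta_*+1)}$ up to logarithms.
\item Let $\beta_k=\beta\ge1$ for all $k$, let $\gamma\in[1/2,1]$, and let $d=\lceil n^a\rceil$ with $0<a<2\beta/(2\beta+1)$. The components have the oracle rate if and only if
\[
a\le\frac{2\gamma}{1+\gamma}\cdot\frac{\beta}{2\beta+1}.
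\]
\end{enumerate}
\end{corollary}

\begin{remark}
Both hypotheses in Theorem~\ref{thm:lower} belong to the partially linear additive model in which $m_j$ is linear.
For $\gamma=1$, uniformly root-$n$ consistent estimation of its slope therefore requires $s_{-j}\le\ell^Cn^{-1/4}$ for some $C$.
\end{remark}

\begin{remark}
Part (ii) of Corollary~\ref{cor:threshold} does not rest on erratic heteroscedasticity.
For $\tau=1/2$, its proof uses standard normal errors under the null hypothesis.
Under the alternative, the error density is uniformly close to the normal one and depends on $X$ only through $X_j$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under (A1)--(A4), and when $d$ is bounded or $\gamma\ge1/2$, the minimax width of a band for an additive quantile component is $r_j+s^{1+\gamma}$ up to logarithms.
Whether the oracle property holds is therefore decided jointly by the complexity of the other components and the smoothness of the error density.
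This is so even for independent uniform covariates, where mean regression has no such restriction.

Several questions are not settled here.
We have not determined the logarithmic factors.
For $\gamma<1/2$ and rapidly growing $d$, Theorem~\ref{thm:upper} applies but we have no matching lower bound.
We also do not treat $\gamma>1$ or $\beta_k<1$.
Finally, our estimator uses $L$ and the $\beta_k$, searches over nets and splits the sample.
It serves to establish attainability, and a practical version needs further work.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

\noindent\textbf{Organization.}
Section~\ref{supp:main} states four lemmas and derives the theorems and corollaries from them.
Section~\ref{supp:lemmas} proves the lemmas.

\medskip
\noindent\textbf{Conventions.}
Throughout, $n$ is large.
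The positive constants $c$ and $C$ depend only on $\tau,L,\bar\beta,\gamma,c_0$, and on $K$ and $I$ where these occur.
A bound holds with high probability (w.h.p.) if, for each fixed $A$, its constants can be chosen so that it fails with probability at most $n^{-A}$, uniformly over the laws considered.
Polynomially many such bounds may be combined.
We use repeatedly that
\[
n^{-1/2}\le r_k\le s\le n^{-c_0},\qquad d\le n,\qquad nr_k^2=r_k^{-1/\beta_k}\ge n^c .
\]
For a function $g$ on $[0,1]^d$, let
\[
\|g\|_*:=\max_k\sup_{x_k}\Big(\int g(x)^2\dd x_{-k}\Big)^{1/2}.
\]
For additive $g$, the integral equals $\{g_0+g_k(x_k)\}^2+\sum_{k'\ne k}\|g_{k'}\|_2^2$.
Thus $\|g\|_*$ is equivalent to $\|g\|_2+\max_{k\ge1}\|g_k\|_\infty$, with absolute constants.
By Bernstein's inequality, every additive $g$ satisfies
\begin{equation}\label{eq:tail}
\mathrm{Leb}\{x_{-k}:|g(x)|>u\|g\|_*\}\le Ce^{-cu}\qquad\text{for all $k$, $x_k$ and $u\ge0$.}
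\end{equation}
The orthogonal projection onto $\cS(J)$ acts cell by cell, and is bounded in the supremum norm uniformly in $J$.
Since $\beta_k\ge1$, Taylor's theorem gives
\begin{equation}\label{eq:approx}
\|m_k-(\Pi m)_k\|_\infty\le C(J_k')^{-\beta_k}\le C\ell^{12}sr_k,\qquad \|m-\Pi m\|_*\le C\ell^{12}s^2 .
\end{equation}

\section{Proof of main results}\label{supp:main}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:pilot}
Under (A1)--(A4), we have $\|m-\bar m\|_*\le C\ell^3s$ w.h.p.
\end{lemma}

From now on, expectations involving a fresh observation $(X,Y)$ treat $\bar m$ and $g$ as fixed.
Define
\begin{gather*}
e:=m-\bar m,\qquad \bar f(x):=\E(W\mid X=x),\qquad w:=\max(p\bar f,L^{-2}),\\
\varrho(g):=p\,\E\{U(g)\mid X=\cdot\}-w\,(\Pi m-g).
\end{gather*}
The number $\bar f(x)$ is the average of $f(\cdot\mid x)$ over $[-e(x)-s,-e(x)+s]$.
In particular, $L^{-2}\le w\le L^2$.

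\begin{lemma}\label{lem:iteration}
Under (A1)--(A4), we can write $\Pi m-\hat g=B-Z$ with $B,Z\in V$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item W.h.p., $\|B\|_*+\|\varrho(\hat g)\|_*\le C\ell^{13}s^{1+\gamma}$ and $\|Z\|_*+\|\bar m-\hat g\|_*\le C\ell^{-3}\sqrt s$.
\item If $v\in L_2([0,1]^d)$ is determined by the first three batches, then $|\langle v,Z\rangle|\le C\ell^{5/2}n^{-1/2}\|v\|_2$ w.h.p.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Pi'$ be the projection onto $\cS(J_j)$. Then
\[
\hat m_j-m_j=\{\Pi'(\Pi m)_j-m_j\}-\Pi'B_j+\Pi'Z_j .
\]
In the supremum norm, the first term is at most $Cr_j$ by Taylor's theorem and \eqref{eq:approx}.
The second is at most $C\ell^{13}s^{1+\gamma}$ by Lemma~\ref{lem:iteration}(i).
Expand the third in the cellwise orthonormal Legendre basis.
The coefficient of a basis function $\phi$ is $\langle\phi-\int\phi,Z\rangle$, so Lemma~\ref{lem:iteration}(ii) gives
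$\|\Pi'Z_j\|_\infty\le CJ_j^{1/2}\ell^{5/2}n^{-1/2}\le C\ell^{5/2}r_j$.
These bounds hold w.h.p. for all $j$ together.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gumbel}}

Note that $(nh\ell)^{-1/2}=r_j$, $h\le n^{-c}$ and $\gamma>0$.
All processes below are w.h.p. Lipschitz in $x$ with constant $n^C$.
Hence bounds that hold w.h.p. at each $x$ hold uniformly on $I$, by a grid argument.

\emph{The weights.}
By (A2), both $p\bar f$ and $w$ differ from $p\,f(0\mid\cdot)$ by at most $L^2(|e|+s)^\gamma$.
Also $n_0hs\ge c\ell^{-5}/s\ge n^c$.
Lemma~\ref{lem:pilot}, (B1) and Bernstein's inequality therefore give, w.h.p.,
\begin{equation}\label{eq:weights}
|\hat p_j(x)-p_j(x)|+|\hat q_j(x)-q_j(x)|+\Big|\int w(u)\dd u_{-j}-q_j(x)\Big|\le n^{-c}
\end{equation}
for $x\in I$ and $|u_j-x|\le h$.

\emph{The conditional mean.}
For $v\in V$, put
\[
\Lambda_x(v):=\frac1{\hat q_j(x)}\int K_h(x-u_j)w(u)v(u)\dd u-\int K_h(x-u_j)v_j(u_j)\dd u_j .
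\]
By the definition of $\varrho$, the mean of $\tilde m_j(x)-m_j(x)$ given the $T+3$ batches is
\[
\Big\{\int K_h(x-u)(\Pi m)_j(u)\dd u-m_j(x)\Big\}+\Lambda_x(B)-\Lambda_x(Z)+O(\|\varrho(\hat g)\|_*).
\]
The term in braces is $O(h^{\beta_j}+\ell^{12}sr_j)=o(r_j)$.
Split $v=v_j+(v-v_j)$, and note that $v-v_j$ does not depend on $u_j$.
Then \eqref{eq:weights} gives
\[
|\Lambda_x(v)|\le Cn^{-c}\int|K_h(x-u)v_j(u)|\dd u+C\|v\|_2\le C\min\big(\|v\|_*,\ n^{-c}h^{-1/2}\|v\|_2\big).
\]
By Lemma~\ref{lem:iteration}(i) and (B2), $\Lambda_x(B)$ and $\|\varrho(\hat g)\|_*$ are $o(r_j)$.
The Riesz representer of $\Lambda_x$ is determined by the first three batches.
Lemma~\ref{lem:iteration}(ii) thus gives $|\Lambda_x(Z)|\le Cn^{-c}\ell^{5/2}(nh)^{-1/2}=o(r_j)$.

\emph{The fluctuation.}
Let $U_0:=\tau-\bbI(\varepsilon\le0)$.
We have $|U(\hat g)-U_0|\le Cs^{-1/2}$ and
\[
\E\{(U(\hat g)-U_0)^2\mid X_j\}\le C\|e\|_*+Cs^{-1}\|\bar m-\hat g\|_*^2\le C\ell^{-6}.
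\]
By Bernstein's inequality, $\Prob_*\{K_h(x-X_j)(U(\hat g)-U_0)\}$ differs from its conditional mean by at most
$C(nh\ell^5)^{-1/2}+C\ell/(nh\sqrt s)=o(r_j)$ w.h.p.
Similarly, $|\Prob_*\{K_h(x-X_j)U_0\}|\le C\ell r_j$, so that $\hat q_j$ may be replaced by $q_j$.
This proves \eqref{eq:oracle}.

\emph{The limit law.}
By \eqref{eq:oracle}, \eqref{eq:weights} and $n_1/n=1-O(\ell^{-2})$, it suffices to treat the supremum of the empirical process, based on $n_1$ observations, that is indexed by
\[
\pm\{\tau(1-\tau)\nu_0p_j(x)\}^{-1/2}h^{1/2}K_h(x-X_j)U_0,\qquad x\in I.
\]
We use Corollary 2.2 of \citet{cck}.
It applies to a pointwise measurable class of centered functions bounded by $b$, with variances at most $\sigma^2\le b^2$ and uniform $L_2$ covering numbers at radius $\epsilon b$ at most $A/\epsilon$.
It couples the supremum of the empirical process to that of the corresponding Gaussian process with error
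\[
O_p\big\{bk_nn^{-1/2}+(b\sigma)^{1/2}k_n^{3/4}n^{-1/4}+(b\sigma^2k_n^2)^{1/3}n^{-1/6}\big\},\qquad k_n:=\log\max(n,Ab/\sigma).
\]
Here $b=Ch^{-1/2}$, $\sigma=C$ and $A=n^C$, so the error is $O_p(n^{-c})$.

Since $U_0$ is independent of $X$ and has variance $\tau(1-\tau)$, the Gaussian process is
\[
(\nu_0h)^{-1/2}\int K\Big(\frac{x-u}h\Big)\Big\{\frac{p_j(u)}{p_j(x)}\Big\}^{1/2}\dd\mathbb W(u),
\]
where $\mathbb W$ is a Brownian motion.
Removing the ratio of densities changes it by a Gaussian process of variance $O(h^2)$, whose supremum is $O_p(h\sqrt\ell)$.
In the time scale $x/h$, what remains is stationary, with a compactly supported covariance $1-\lambda_Kt^2/2+o(t^2)$.
The maximum of the modulus of such a process over an interval of length $|I|/h$, centered by $B_n$ and scaled by $A_n$, has the limit law $\exp(-2e^{-u})$ \citep[Appendix]{br}.
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

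Call a sequence $\delta=\delta_n$ \emph{undetectable} if there are priors on $\cP_n(0)$ and $\cP_n(\delta\psi)$ such that the total variation distance between the two mixture laws of the sample tends to zero.
In the next two lemmas (A4) holds, $\tau=1/2$, and $L$ exceeds an absolute constant.

\begin{lemma}\label{lem:one}
Let $\gamma\in[0,1]$ and $k\ne j$. Then some $\delta\ge\ell^{-C}r_k^{1+\gamma}$ is undetectable.
\end{lemma}

\begin{lemma}\label{lem:many}
Let $\gamma\in[1/2,1]$. Let $\cG$ be a set of $d'\ge\ell^3$ indices other than $j$, with $r\le r_k<2r$ for all $k\in\cG$.
Then some $\delta\ge\ell^{-C}(d'r^2)^{(1+\gamma)/2}$ is undetectable.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to find an undetectable $\delta\ge\ell^{-C}s_{-j}^{1+\gamma}$.
First let $\tau=1/2$.
Divide the indices $k\ne j$ into at most $C\ell$ groups according to the dyadic interval $[r,2r)$ that contains $r_k$.
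Some group, of size $d'$, has $d'r^2\ge cs_{-j}^2/\ell$.
If $d'<\ell^3$, its members satisfy $r_k\ge cs_{-j}/\ell^2$, and Lemma~\ref{lem:one} applies.
Otherwise $d>\ell^2$, so $\gamma\ge1/2$ and Lemma~\ref{lem:many} applies.

For $\tau<1/2$, start from these median models.
Replace each response, independently with probability $1-2\tau$, by $n^2+\xi$, where $\xi$ has a fixed smooth density supported on $[0,1]$.
Since $|m|<n^2$, the function $m$ becomes the conditional $\tau$-quantile, and (A2) holds for $L\ge L_0$.
This randomization does not depend on the parameters, so it cannot increase the total variation distance.
For $\tau>1/2$, use $-n^2-\xi$ with probability $2\tau-1$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:minimax} and \ref{cor:threshold}}

Fix a smooth $\phi$ supported in $(0,1)$ with $\int\phi=0$ and $\int\phi^2=1$, and an interior point $x_0$ of $I$.
The function $g(x):=\ell^{-1}r_j\phi(J_j(x-x_0))$ belongs to $\cH(\beta_j)$ and satisfies $n\|g\|_2^2\le\ell^{-2}$.
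Take normal errors of variance one and set the other components to zero.
Then the Kullback--Leibler divergence between the samples under $m_j=0$ and $m_j=g$ tends to zero.
Moreover, $R_j\le C(r_j+s_{-j}^{1+\gamma})$.
Hence, for $g_n$ equal to either $g$ or $\delta_n\psi$, we have $\sup_I|g_n|\ge2\ell^{-C}R_j$, and the two worst-case errors of any test of $\cP_n(0)$ against $\cP_n(g_n)$ sum to at least $1-o(1)$.

For (i), use the test that rejects when $\sup_I|m_j^\dagger|\ge\ell^{-C}R_j$.
For (ii), use the test that rejects when the band covers $g_n$.
Under some $P\in\cP_n(0)$, the band then covers $g_n$ with probability at least $1-\alpha-o(1)$.
It therefore covers both $0$ and $g_n$ with probability at least $1-2\alpha-o(1)$.

By Theorem~\ref{thm:upper} and (ii), in both cases of Corollary~\ref{cor:threshold} the oracle rate holds exactly when $s^{1+\gamma}=O(r_j)$.
Substituting $s\asymp n^{-\beta_*/(2\beta_*+1)}$ and $s\asymp n^{a/2-\beta/(2\beta+1)}$, respectively, gives the two criteria.
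\qed

\section{Proofs of additional results}\label{supp:lemmas}

\subsection{Proof of Lemma~\ref{lem:pilot}}

\emph{The global fit.}
The entropy bound for H\"older balls \citep[Theorem 2.7.1]{vw} gives $\log|\cN_k|\le Cr_k^{-1/\beta_k}=Cnr_k^2$.
There are thus at most $\exp(Cns^2)$ candidates in Step 1.
For a candidate $g$, put $v:=m-g$ and $D:=\rho_\tau(\varepsilon+v(X))-\rho_\tau(\varepsilon)$.
Then $|D|\le|v(X)|$.
With $F$ the conditional distribution function of $\varepsilon$, condition (A2) gives
\[
\frac{c\,v(X)^2}{1+|v(X)|}\le\E(D\mid X)=\int_0^{-v(X)}\{F(t\mid X)-\tau\}\dd t\le Lv(X)^2 .
\]
Under Lebesgue measure the components $v_1,\dots,v_d$ are independent, centered and bounded by $2L$.
Hence $\int v^4\le C(\|v\|_2^4+\|v\|_2^2)$, and so $\int|v|^3\le C\|v\|_2^2(1+\|v\|_2)$.
By (A1) and the Cauchy--Schwarz inequality,
\[
\E D\ge\frac{c\|v\|_2^4}{\int v^2(1+|v|)}\ge\frac{c\|v\|_2^2}{1+\|v\|_2}.
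\]
Independence also gives $\int\cosh(\lambda v)\le\exp(C\lambda^2\|v\|_2^2)$ for $|\lambda|\le1$.
Since $e^y\le1+y+2(\cosh y-1)$, we obtain
\[
\E e^{\lambda D}\le\exp(\lambda\E D+C\lambda^2\|v\|_2^2)\qquad\text{for }|\lambda|\le(1+\|v\|_2)^{-1}.
\]
Taking $\lambda=-c/(1+\|v\|_2)$ yields
\[
\Prob(\Prob_1D\le\E D/2)\le\exp\{-cn_0\|v\|_2^2/(1+\|v\|_2)^2\}.
\]
By a union bound, for a large constant $C_1$, w.h.p. every candidate with $\|v\|_2\ge C_1\ell^2s$ has $\Prob_1D\ge c\ell^4s^2$.
Let $g^*$ be the candidate whose components are the net points nearest to those of $m$.
Then $\|m-g^*\|_2^2\le2s^2$, and the choice $\lambda=1/2$ shows that $g^*$ has $\Prob_1D\le Cs^2$ w.h.p.
Therefore $\|m-\check m\|_2\le C_1\ell^2s$ w.h.p.

\emph{The sign checks.}
Condition on batch 1 and on the last event.
The variable $Y^{(k)}-m_k(X_k)$ equals $\varepsilon$ plus a function of the covariates other than $X_k$, with $L_2$ norm at most $C\ell^2s$.
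For a cell $A$, let $\hat F_A$ be its empirical distribution function among the observations of batch 2 with $X_k\in A$.
Let $F_A(t):=\Prob(\varepsilon\le t\mid X_k\in A)$.
W.h.p. each cell contains at least $cn_0/J_k\ge c\ell^{-4}s^{-2}$ observations.
By (A1), the bound $f\le L$ and the Dvoretzky--Kiefer--Wolfowitz inequality,
\begin{equation}\label{eq:dkw}
\|\hat F_A-F_A\|_\infty\le C\ell^{5/2}s\qquad\text{for all $k$ and $A$, w.h.p.}
\end{equation}
The proportion computed for $g_k^*$ lies between $\hat F_A(-r_k)$ and $\hat F_A(r_k)$.
Hence $g_k^*$ is accepted, and
\begin{equation}\label{eq:l2pilot}
\|\bar m_k-m_k\|_2\le2\|\check m_k-m_k\|_2+r_k .
\end{equation}

Now let $g$ be accepted, and suppose that $u:=\|g-m_k\|_\infty\ge\ell s$. Note that $u\le2L$.
The function $g-m_k$ is Lipschitz with constant $Cu^{1-1/\beta_k}$.
This is immediate for $\beta_k=1$.
For $\beta_k>1$, apply Markov's inequality for polynomials to its Taylor polynomial on an interval of length $\min(1,u^{1/\beta_k})$.
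Thus $g-m_k$ has constant sign and modulus at least $u/2$ on an interval of length $cu^{1/\beta_k}$.
This interval contains a cell $A$, because $u\ge\ell r_k$.
If the sign is positive, acceptance implies $\hat F_A(u/2)\le\tau+\ell^3s$, while (A2) gives $F_A(u/2)\ge\tau+cu$.
The other sign is symmetric.
By \eqref{eq:dkw}, $u\le C\ell^3s$.
Hence $\max_k\|\bar m_k-m_k\|_\infty\le C\ell^3s$, which together with \eqref{eq:l2pilot} proves the lemma.
\qed

\subsection{Proof of Lemma~\ref{lem:iteration}}

Condition on the first three batches and on the event of Lemma~\ref{lem:pilot}.

\emph{The remainder.}
We claim that, for $g\in V$,
\begin{equation}\label{eq:remainder}
\|\Pi m-g\|_*\le\ell^{-3}\sqrt s\quad\Longrightarrow\quad\|\varrho(g)\|_*\le\ell^{13}s^{1+\gamma}.
\end{equation}
By the definition of $U(g)$,
\[
\varrho(g)=p\{F(0\mid\cdot)-F(-e\mid\cdot)-\bar fe\}+w(m-\Pi m)+p\bar f\{[\bar m-g]-(\bar m-g)\}+(p\bar f-w)(m-g).
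\]
By (A2), the first term is bounded by $L^2|e|(|e|+s)^\gamma$.
By \eqref{eq:tail}, its norm $\|\cdot\|_*$ is at most $C(\ell^3s)^{1+\gamma}$.
The second term has norm at most $C\ell^{12}s^2$ by \eqref{eq:approx}.
The third vanishes unless $|\bar m-g|>\sqrt s$, whereas $\|\bar m-g\|_*\le2\ell^{-3}\sqrt s$.
The fourth vanishes unless $|e|>1/(2L)$.
By \eqref{eq:tail} and the Cauchy--Schwarz inequality, the last two terms have norm at most $Ce^{-c\ell^3}\le s^2$.
This proves \eqref{eq:remainder}.

\emph{Stability.}
Define $Gv:=v-L^{-2}\Pi(wv)$ on $V$.
This operator is self-adjoint, with norm at most $\vartheta:=1-L^{-4}$.
We claim that, for every function $\varrho$ on $[0,1]^d$,
\begin{equation}\label{eq:stable}
\|G^t\Pi\varrho\|_*\le C(t+1)\vartheta^t\|\varrho\|_* .
\end{equation}
Let $\Pi_k$ be the projection onto $\cS(J_k')$, regarded as a space of functions of $x_k$.
Then $\|\Pi_k\varrho\|_\infty\le C\sup_{x_k}\int|\varrho|\dd x_{-k}$.
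For $v\in V$ we have $\Pi_kv=v_0+v_k$, and
\[
\Pi_kGv=G_k\Pi_kv-L^{-2}\Pi_k\{w(v-\Pi_kv)\},\qquad G_ku:=u-L^{-2}\Pi_k(wu).
\]
The last term of the identity has supremum norm at most $C\|v\|_2$, because $v-\Pi_kv$ does not depend on $x_k$.
The operator $G_k$ acts separately on each cell, with $L_2$ norm at most $\vartheta$.
By equivalence of norms for polynomials, $\|G_k^tu\|_\infty\le C\vartheta^t\|u\|_\infty$ on $\cS(J_k')$.
Iterating the identity gives
\[
\|\Pi_kG^t\Pi\varrho\|_\infty\le C\vartheta^t\|\varrho\|_*+C\sum_{i<t}\vartheta^{t-1-i}\vartheta^i\|\varrho\|_2,
\]
and \eqref{eq:stable} follows.

\emph{The noise.}
Put $\Delta_t:=\Pi m-g^{[t]}$.
Define $\xi_t\in V$ by $\langle v,\xi_t\rangle=(\Prob_{t+4}-\E)\{v(X)U(g^{[t]})\}$ for $v\in V$.
Then \eqref{eq:iteration} reads $\Delta_{t+1}=G\Delta_t-L^{-2}\Pi\varrho(g^{[t]})-L^{-2}\xi_t$.
Hence $\Delta_t=B^{[t]}-Z^{[t]}$, where
\[
B^{[t]}:=G^t\Pi e-L^{-2}\sum_{i<t}G^{t-1-i}\Pi\varrho(g^{[i]}),\qquad Z^{[t]}:=L^{-2}\sum_{i<t}G^{t-1-i}\xi_i .
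\]
Owing to the truncation, $|U(g)|\le Cs^{-1/2}$ and $\E\{U(g)^2\mid X\}\le C$ for every $g$.
Let $N:=\sum_kJ_k'\le Cns\ell^{-12}$.
Then $\|v\|_\infty\le C\sqrt N\|v\|_2$ on $V$, and $N\ell\le n_0s$.
Bernstein's inequality, applied conditionally on the earlier batches, gives $|\langle v,\xi_i\rangle|\le C(\ell/n_0)^{1/2}\|v\|_2$ w.h.p. for each fixed $v\in V$.
Apply this to $G^{t-1-i}\Pi v$ and sum the geometric series to obtain
\[
|\langle v,Z^{[t]}\rangle|\le C(\ell/n_0)^{1/2}\|v\|_2\quad\text{w.h.p., for each fixed }v\in L_2([0,1]^d).
\]
This proves (ii) with $Z:=Z^{[T]}$.
Letting $v$ run over the cellwise Legendre bases of all the spaces $\cS(J_k')$ gives
\[
\max_{t\le T}\|Z^{[t]}\|_*\le C(N\ell/n_0)^{1/2}\le C\ell^{-7/2}\sqrt s\quad\text{w.h.p.}
\]

\emph{Induction.}
Work on this event, and suppose that $\|\Delta_i\|_*\le\ell^{-3}\sqrt s$ for all $i<t$.
By \eqref{eq:remainder} and \eqref{eq:stable},
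\[
\|B^{[t]}\|_*\le C(t+1)\vartheta^t\ell^3s+C\ell^{13}s^{1+\gamma}.
\]
By (A4), it follows that $\|\Delta_t\|_*\le\ell^{-3}\sqrt s$.
These bounds therefore hold for all $t\le T$.
Since $(T+1)\vartheta^T\le n^{-1}$, assertion (i) follows with $B:=B^{[T]}$.
\qed

\subsection{Proof of Lemma~\ref{lem:one}}

We build the component $m_k$ from blocks of random bits, and let the parity of a block determine the sign of $m_j$.
The construction makes the conditional density a polynomial of degree two in the bits, so that the data carry almost no information on the parity.
Write $z=x_k$, $J=J_k$ and $\kappa:=\lceil\ell\rceil$.
Let $I_1,\dots,I_J$ be the consecutive cells of length $1/J$ in $[0,1]$.

\emph{The nuisance component.}
For $0\le i\le\kappa$, put
\[
u(i):=(2\kappa^2+1)i+i^2,\qquad M:=u(\kappa)\asymp\ell^3,\qquad Q:=2M+1,\qquad a:=r_kM^{-\bar\beta-3}.
\]
The difference $u(i)-u(i')$ determines both $i-i'$ and $i^2-i'^2$, because $|i^2-i'^2|\le\kappa^2$.
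All these differences lie in $[-M,M]$. Consequently,
\begin{equation}\label{eq:sidon}
\text{each nonzero residue modulo $Q$ equals $u(i)-u(i')$ for at most one pair $(i,i')$,}
\end{equation}
and the zero residue occurs only for $i=i'$.

Let $\sigma=(\sigma_1,\dots,\sigma_J)$ with blocks $\sigma_b\in\{0,1\}^\kappa$, and let $|\sigma_b|$ be the number of ones in block $b$.
Expanding $u$ gives $u(|\sigma_b|)=\sum_{l=1}^M\xi_l(\sigma_b)$, where each $\xi_l$ is a bit or a product of two bits.
Choose smooth functions $\phi_1,\dots,\phi_M$ with values in $[0,1]$, equal to one on $[0,1]$ and to zero outside $[-1/2,3/2]$.
Let $\phi_l$ rise on the $l$th of $M$ equal subintervals of $[-1/2,0]$, and fall on the $l$th such subinterval of $[1,3/2]$.
At any point, at most one $\phi_l$ then lies strictly between zero and one.
We may arrange that $\|\phi_l^{(i)}\|_\infty\le CM^i$ for $i\le\lceil\bar\beta\rceil$.
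Define
\[
g_\sigma(z):=\sum_{b=1}^Ja_b\sum_{l=1}^M\xi_l(\sigma_b)\,\phi_l(Jz-b+1),\qquad
a_b:=\begin{cases}a,&b\text{ even},\\ Qa,&b\text{ odd}.\end{cases}
\]
For $z\in I_b$, block $b$ contributes $a_bu(|\sigma_b|)$, and at most one neighboring block is active.
We have $\|g_\sigma\|_\infty\le CM^2a$, and the H\"older norm of order $\beta_k$ is at most $CM^2a(MJ)^{\beta_k}\le C/M$.
Thus $g_\sigma-\int g_\sigma\in\cH(\beta_k)$.

\emph{Decoding the parity.}
We claim that for each $z\in I_b$ there are functions $\theta_z:\bbR\to[-3,3]$ and $D_z(\sigma)$ such that
\begin{equation}\label{eq:decode}
\theta_z(y)+D_z(\sigma)=(-1)^{|\sigma_b|}\qquad\text{for all $\sigma$ and all $y$ with }|y-g_\sigma(z)|\le a/8 .
\end{equation}
Here $\theta_z$ does not depend on $\sigma$ and satisfies $\|\theta_z^{(i)}\|_\infty\le Ca^{-i}$ for $i=1,2$.
The function $D_z$ is either zero or $\pm2\xi_l(\sigma_{b'})$, for some $l$ and the active neighbor $b'$.

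Write $i=|\sigma_b|$.
If $b$ is odd, then $g_\sigma(z)/a\in[Qu(i),Qu(i)+M]$.
These intervals are at distance at least one from each other.
Let $\theta_z(a\,\cdot)$ equal $(-1)^i$ on the $1/8$-neighborhood of the $i$th interval, interpolate smoothly, and take $D_z=0$.

If $b$ is even, then $g_\sigma(z)/a=u(i)+Q(i_1+t\xi)$.
Here $i_1$ is an integer, $\xi\in\{0,1\}$ is the monomial of the neighbor whose $\phi_l$ is in transition, and $t\in[0,1)$ depends only on $z$.
If there is no such monomial, take $t=0$ and $\xi=0$.
Write $Qt=i_0+\vartheta$ with $i_0$ an integer and $|\vartheta|\le1/2$.
We seek $\lambda\in\{0,\pm2\}$ and a $Q$-periodic function $\tilde\theta:\mathbb Z\to[-3,3]$ with
\[
\tilde\theta(u(i))=(-1)^i,\qquad \tilde\theta(u(i)+i_0)=(-1)^i-\lambda,\qquad 0\le i\le\kappa .
\]
Two of these prescriptions concern the same residue only if $u(i)\equiv u(i')+i_0$ modulo $Q$.
If $i_0\equiv0$, this forces $i=i'$, and we take $\lambda=0$.
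Otherwise \eqref{eq:sidon} allows at most one such pair.
We take $\lambda=(-1)^{i'}-(-1)^i$ if it exists, and $\lambda=0$ if it does not.
In all cases the prescriptions are consistent.

For each integer $y$, let $\theta_z(a\,\cdot)$ equal $\tilde\theta(y)$ on the $1/8$-neighborhood of the segment joining $y$ and $y+\vartheta$.
These neighborhoods are at distance at least $1/4$, so we can interpolate smoothly.
Since $g_\sigma(z)/a=\{u(i)+i_0\xi+Qi_1\}+\vartheta\xi$, relation \eqref{eq:decode} holds with $D_z=\lambda\xi$.
All these choices can be made measurably in $z$.

\emph{The conditional laws.}
Let $F_0$ have a smooth symmetric density that is supported on $[-3,3]$ and equals $1/5$ on $[-2,2]$.
Let $\chi$ be smooth, supported on $[-2,2]$ and equal to $1/5$ on $[-1,1]$.
Put $\delta:=a^{1+\gamma}/\ell$ and
\[
\mu_\sigma(x):=g_\sigma(z)+\delta\psi(x_j)D_z(\sigma).
\]
This is a polynomial of degree at most two in the bits, and $|\mu_\sigma|\le r_k/\ell$.
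Take $X$ uniform, and let $Y$ have the conditional distribution function
\[
F_\sigma(y\mid x):=F_0(y)-\{\mu_\sigma(x)+\delta\psi(x_j)\theta_z(y)\}\chi(y).
\]
Its density differs from $F_0'$ only on $[-2,2]$.
The difference has supremum norm and H\"older constant of order $\gamma$ at most $C(r_k+\delta a^{-1-\gamma})=o(1)$.
So $F_\sigma$ is a distribution function for every $\sigma$.
For $|y|\le1$,
\[
F_\sigma(y\mid x)=\tfrac12+\tfrac15\big\{y-g_\sigma(z)-\delta\psi(x_j)(D_z(\sigma)+\theta_z(y))\big\}.
\]
Since $\delta\le a/8$, relation \eqref{eq:decode} shows that the conditional median is exactly
\[
g_\sigma(z)+(-1)^{|\sigma_b|}\delta\psi(x_j)\qquad\text{for }z\in I_b .
\]
If all blocks are even, or all are odd, this function is additive, with $m_j=\delta\psi$ or $m_j=-\delta\psi$, and (A1)--(A3) hold.
Let $\pi_+$ make the blocks independent and uniform on the even vectors, and define $\pi_-$ likewise with the odd vectors.

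\emph{The distance between the mixtures.}
Condition on the design.
The function $\mu_\sigma(x)$ involves block $b$ only when $z$ lies in an interval of length $2/J$.
W.h.p., each of these intervals contains at most $4n/J\le4r_k^{-2}$ design points.
We pass from $\pi_+$ to $\pi_-$ by changing one block at a time.
By convexity, in each step we may fix the other blocks and keep only the observations that involve block $b$.

Let $f^\circ(y\mid x)$ be the density of $F_\sigma$ with $\mu_\sigma$ replaced by zero. It does not depend on $\sigma$.
Under $f^\circ$, the variables $\upsilon_i:=-\chi'(Y_i)/f^\circ(Y_i\mid X_i)$ are independent, centered and bounded.
The likelihood ratio of $F_\sigma$ with respect to $f^\circ$ is $\prod_i\{1+\mu_\sigma(X_i)\upsilon_i\}$.
Let $\E_+$ and $\E_-$ denote averaging over even and odd $\sigma_b$.
The two mixture likelihood ratios differ by
\[
\sum_S\Big\{(\E_+-\E_-)\prod_{i\in S}\mu_\sigma(X_i)\Big\}\prod_{i\in S}\upsilon_i ,
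\]
where $S$ runs over the subsets of the retained observations.
Under either parity, any $\kappa-1$ bits are independent and uniform.
Hence the terms with $2|S|<\kappa$ vanish.
The other terms are orthogonal, so the squared $L_2$ norm of the difference is at most
\[
4\sum_{i\ge\kappa/2}(4r_k^{-2})^i(Cr_k^2/\ell^2)^i\le\ell^{-\kappa/2}.
\]
Summing over the $J\le n$ steps, the total variation distance is at most $n\ell^{-\kappa/4}+o(1)\to0$.

Finally, add $\delta\psi(X_{ij})$ to the $i$th response for every $i$.
The hypotheses become $m_j=2\delta\psi$ and $m_j=0$, with the same error laws.
Thus $2\delta$ is undetectable, and $2\delta\ge\ell^{-C}r_k^{1+\gamma}$.
\qed

\subsection{Proof of Lemma~\ref{lem:many}}

Here we move the median of the errors by a rapidly oscillating perturbation of their density.
The posterior uncertainty of the other components averages this perturbation out.
Put
\[
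J:=\lceil nr^2\rceil,\qquad N:=d'J,\qquad a:=\frac r\ell,\qquad \omega:=\frac{\ell}{a\sqrt{d'}},\qquad \delta:=\frac{\omega^{-1-\gamma}}{\ell}.
\]
Then $\delta\ge\ell^{-C}(d'r^2)^{(1+\gamma)/2}$.
Since $d'r^2\le s^2\le1$, we have $\omega\to\infty$. Moreover,
\begin{equation}\label{eq:budget}
n/\omega^2\le N/\ell^4 .
\end{equation}

\emph{The nuisance components.}
Fix a smooth $\phi$ supported in $(0,1)$ with $\int\phi=0$ and $\int\phi^2=1$.
Let
\[
g_\zeta(x):=\sum_{k\in\cG}\sum_{b=1}^J\zeta_{kb}\,\phi(Jx_k-b+1),
\]
where the $\zeta_{kb}$ are independent normal variables with mean zero and variance $a^2$.
We have $J^{\beta_k}\le C/r_k$, and $\max|\zeta_{kb}|\le Ca\sqrt\ell$ w.h.p.
Hence w.h.p. all components of $g_\zeta$ lie in their H\"older balls.
Conditioning the prior on this event changes the mixtures by $o(1)$ in total variation, so we may work with the Gaussian prior.

\emph{The two hypotheses.}
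Let $X$ be uniform and $Y=g_\zeta(X)+\varepsilon^*$.
Under the null hypothesis, $\varepsilon^*$ is independent of $X$ and has the standard normal density $\varphi$ and distribution function $\Phi$.
Fix a smooth probability density $\nu$ supported in $(1,2)$, and put $\eta(t):=\int\sin(\xi t)\nu(\xi)\dd\xi$.
This is an odd Schwartz function with $|\eta|\le1$, $|\eta'|\le2$ and $\int_0^\infty\eta=\int\xi^{-1}\nu(\xi)\dd\xi>0$.
Under the alternative, $\varepsilon^*$ has the conditional density
\begin{equation}\label{eq:alt}
\varphi(t)\{1+\lambda(x_j)\eta(\omega t)\},
\end{equation}
with $\lambda$ chosen as follows.

The distribution function of \eqref{eq:alt} is $\Phi(t)-\lambda(x_j)H(t)$, where $H(t):=\int_t^\infty\varphi(u)\eta(\omega u)\dd u$.
Since $\omega\delta\to0$, we have $\omega H(t)\to\varphi(0)\int_0^\infty\eta$ uniformly for $|t|\le2\delta$.
For $|t_0|\le\delta$, set
\[
t^*(x_j):=t_0+\delta\psi(x_j),\qquad \lambda(x_j):=\frac{\Phi(t^*(x_j))-1/2}{H(t^*(x_j))} .
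\]
Then $|\lambda|\le C\omega\delta\le\omega^{-\gamma}$, and $t^*(x_j)$ is the conditional median of $\varepsilon^*$.
We have $\lambda\ge0$ for $t_0=\delta$ and $\lambda\le0$ for $t_0=-\delta$.
By continuity, we can choose $t_0$ so that $\int\lambda=0$.
Also $|\lambda(x_j)|\,|\eta(\omega t)-\eta(\omega t')|\le2|t-t'|^\gamma$.
Hence $\varepsilon:=\varepsilon^*-t^*(X_j)$ satisfies (A2), and the alternative has $m_0=t_0$ and $m_j=\delta\psi$.

\emph{An orthogonal expansion.}
Let $\cX$ collect all the covariates $X_{ik}$ with $k\ne j$, let $\mathbf Y:=(Y_1,\dots,Y_n)$, and let $\E_0$ refer to the null mixture.
The likelihood ratio of the two mixtures is
\[
\sum_{S\subset\{1,\dots,n\}}A_S\prod_{i\in S}\lambda(X_{ij}),\qquad
A_S:=\E_0\Big\{\prod_{i\in S}\eta\big(\omega(Y_i-g_\zeta(X_i))\big)\,\Big|\,\cX,\mathbf Y\Big\}.
\]
Under the null mixture, the $\lambda(X_{ij})$ are centered, mutually independent, and independent of $(\cX,\mathbf Y)$.
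Their variance is at most $\omega^{-2\gamma}\le\omega^{-1}$, and this is where $\gamma\ge1/2$ is needed.
For any event $\mathcal E$ determined by $\cX$, the total variation distance is therefore at most
\begin{equation}\label{eq:chi}
\Prob(\mathcal E^c)+\Big\{\sum_{S\ne\emptyset}\omega^{-|S|}\,\E_0(A_S^2\,\bbI_{\mathcal E})\Big\}^{1/2}.
\end{equation}

\emph{Large sets.}
By Jensen's inequality, $\E_0A_S^2\le\{\E_0\eta(\omega\varepsilon^*)^2\}^{|S|}\le(C/\omega)^{|S|}$.
By \eqref{eq:budget}, the sets of size $q>N/\ell^2$ contribute to the sum in \eqref{eq:chi} at most
\[
\binom nq\Big(\frac C{\omega^2}\Big)^q\le\Big(\frac{Cn}{q\omega^2}\Big)^q\le\Big(\frac C{\ell^2}\Big)^q .
\]
The total over these $q$ tends to zero.

\emph{Small sets.}
Let $\mathbf B$ be the $n\times N$ matrix with $(\mathbf B\zeta)_i=g_\zeta(X_i)$, and take $\mathcal E:=\{\|\mathbf B^\top\mathbf B\|\le a^{-2}\}$.
The rows of $\mathbf B$ are independent, with squared norms at most $Cd'\le Cr^{-2}$.
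Also $\E\mathbf B^\top\mathbf B$ is $n/J\le r^{-2}$ times the identity.
We use the matrix Chernoff bound \citep[Theorem 1.1]{tropp}.
It implies that a sum of independent positive semidefinite $N\times N$ matrices of norm at most $b$, whose mean has norm at most $\mu$, has norm exceeding $t\ge\mu$ with probability at most $N(e\mu/t)^{t/b}$.
Hence $\Prob(\mathcal E^c)\le N(e/\ell^2)^{c\ell^2}\to0$.

Under the null mixture, the posterior of $\zeta$ is Gaussian, with covariance $(a^{-2}\mathrm{Id}+\mathbf B^\top\mathbf B)^{-1}$.
On $\mathcal E$, this covariance is at least $(a^2/2)\mathrm{Id}$.
The function $\eta$ is the Fourier transform of a complex measure whose modulus is a probability measure $\bar\nu$ on $\{1\le|\xi|\le2\}$.
Since $|A_S|\le1$, the formula for a Gaussian characteristic function gives
\begin{equation}\label{eq:fourier}
A_S^2\,\bbI_{\mathcal E}\le|A_S|\,\bbI_{\mathcal E}\le\int\exp\Big(-\frac{\omega^2a^2}4|\mathbf B^\top\xi|^2\Big)\prod_{i\in S}\bar\nu(\mathrm d\xi_i),
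\end{equation}
where $\xi_i=0$ for $i\notin S$.
Let $\zeta'$ have independent normal entries with mean zero and variance $a^2/2$, independent of $\cX$.
The integrand in \eqref{eq:fourier} equals $\E_{\zeta'}\exp\{\mathrm i\omega\sum_{i\in S}\xi_ig_{\zeta'}(X_i)\}$.
Its expectation over $\cX$ is therefore at most $\E_{\zeta'}\prod_{i\in S}|\Gamma(\xi_i)|$, where
\[
\Gamma(t):=\int e^{\mathrm i\omega tg_{\zeta'}(x)}\dd x
=\prod_{k\in\cG}\frac1J\sum_{b=1}^J\int_0^1e^{\mathrm i\omega t\zeta'_{kb}\phi(u)}\dd u .
\]
Call $(k,b)$ typical if $a\le|\zeta'_{kb}|\le2a$.
For a typical index and $1\le|t|\le2$, the number $y:=\omega t\zeta'_{kb}$ satisfies $\ell/\sqrt{d'}\le|y|\le4\ell/\sqrt{d'}$.
The upper bound tends to zero because $d'\ge\ell^3$.
Hence
\[
\Big|\int_0^1e^{\mathrm iy\phi(u)}\dd u\Big|\le1-\frac{y^2}4\le1-\frac{\ell^2}{4d'} .
\]
The other integrals have modulus at most one.
If there are $N'$ typical indices, it follows that $|\Gamma(t)|\le\exp\{-\ell^2N'/(4N)\}$.
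The count $N'$ is binomial with a fixed positive success probability, so $N'\ge cN$ except with probability $e^{-cN}$.
For $|S|=q\le N/\ell^2$, we conclude that
\[
\E_0(A_S^2\,\bbI_{\mathcal E})\le e^{-c\ell^2q}+e^{-cN}\le2e^{-c\ell^2q}.
\]
The small sets thus contribute at most $2\sum_{q\ge1}(ne^{-c\ell^2})^q\to0$.
Hence \eqref{eq:chi} tends to zero, and $\delta$ is undetectable.
\qed

\end{document}
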